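\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\hits}{\mathsf{hits}}
\newcommand{\regret}{\mathsf{regret}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}

\title{The Exact Price of Non-Stationarity in Online Collaborative Filtering}
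\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system shows each item to a user at most once. When tastes change, an item that is spent today may be missing on the day it is needed. We determine the cost of this effect in the non-stationary collaborative filtering model of Huleihel, Pal and Shayevitz, at every horizon. Suppose that there are $\sM$ items and $\rho\sM$ rounds, and that every user type likes at least $\mu\sM$ items. With many types and changes, the minimax regret per item tends to $0$ for $\rho\le\mu$, to $\mu\ln(\rho/\mu)$ for $\mu\le\rho\le\mu e^{1-\mu}$, and to $\lambda-(\lambda^2+\mu^2)/2$ for larger $\rho$, where $\lambda e^{1-\lambda}=\rho$. In the middle range we also find the exact value for each number of changes. A single polynomial-time algorithm attains these values without knowing the number of changes. The main step is to solve online bipartite matching when every arrival must consume an item, even if it has no free neighbor. We show that a two-ended version of the \textsc{Ranking} algorithm is optimal for this problem. At the full horizon, the classical loss $\sM/e$ becomes $\sM/2$.
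\end{abstract}

\section{Introduction}

Collaborative filtering (CF) predicts what one user will like from the ratings of others. In the online theory of CF, users belong to a few latent types, the system makes one recommendation per user per round, and no user may receive the same item twice \cite{BCS,BK,KB}. Huleihel, Pal and Shayevitz \cite{HPS} extended this theory to users who change type over time, and asked for the price of these changes. They gave an algorithm which is told the number $\sV$ of changes and bounded its additional loss over $\sT$ rounds by roughly $\sqrt{\sV\sT}$. Their guarantee covers horizons $\sT\le\mu\sM$, where $\mu\sM$ is a lower bound on the number of items a user likes. They left open both the case of unknown $\sV$ and information-theoretic limits on the reward.

Up to time $\mu\sM$, a likable item is always available, and the only difficulty is to find it. After that time the \emph{order} of the recommendations matters. Of two items that a user likes today, the system should save the one that the user will still like tomorrow. If nothing likable is left, the system must still recommend something, and this may waste an item that the user would have liked later. Neither issue arises when preferences are static, or when items can be repeated. This leads to our question: \emph{how much reward is lost when changing preferences meet the no-repetition constraint?}

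\medskip\noindent\textbf{Main Contributions.} We answer this question up to $o(\sM)$ terms, for the whole range $\sT\le\sM$.

First, we find the minimax regret in closed form in the limit of many changes. It has two transitions, at $\sT=\mu\sM$ and at $\sT=\mu e^{1-\mu}\sM$. Past the first one, a single change per user makes the regret linear. Between the two, we obtain the exact constant for every $\sV$. Our algorithm does not know $\sV$, and it needs neither separated types nor large clusters. Our converse holds under all the assumptions of \cite{HPS}, even if the algorithm is handed the current preferences. This resolves the two questions above to leading order.

Second, we solve the combinatorial problem that underlies the formula, which we call \emph{forced online matching}. It is the problem of Karp, Vazirani and Vazirani \cite{KVV} without the option to pass. The optimal rule is short. Order the items at random, serve likable items from the front of the order, and take the unavoidable misses from the back. The guarantee holds for arbitrary bipartite graphs.

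\medskip\noindent\textbf{Related Work.} Static online CF without repetition is studied in \cite{BCS,BK,KB,Ariu,Pal,Pasteris}. There the regret is a cost of learning, and changing users are mentioned as a future direction in \cite{KB}. Non-stationary bandits \cite{Besbes}, including versions with latent clusters \cite{Hong,Li} or threshold objectives \cite{ZZX}, allow an arm to be repeated, so that nothing is ever depleted.

When passing is allowed, \textsc{Ranking} loses at most a $1/e$ fraction of the maximum matching, and nested neighborhoods show that this is optimal \cite{KVV}. Feng and Niazadeh \cite{FN} showed that the optimal fractional loss is $(1-1/k)^k$ when the arrivals come in $k$ batches, where $k$ is known and each batch is seen in full. Our formula for $\sV$ changes recovers their constant, with $k=\sV+1$, when the constraint $\mu$ is slack. The one-stage case of our lower bound is the nested construction of these works. We are not aware of earlier results on the forced problem.

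We borrow three further ideas. Comparing a run of \textsc{Ranking} with a run that lacks one item is standard \cite{KVV,BM,DJK}. Bounded differences were applied to \textsc{Ranking} in \cite{MT}. Our learning step works in batches, as in \cite{HPS}, and uses the neighborhood test of Zhang, Levina and Zhu \cite{ZLZ}.

\section{Model and Learning Problem}

\noindent\textbf{Static Model.} There are $\sN$ users, $\sM$ items and $\sK$ types. Type $k$ has an unknown preference vector $\mathbf p_k\in[0,1]^{\sM}$ and a set of \emph{likable} items $\mathcal S_k=\{i:p_{ki}>1/2\}$. In each round $t\in[\sT]$, where $\sT\le\sM$, every user $u$ is recommended an item $\pi_{u,t}$ that $u$ has not received before. A user of type $k$ who receives item $i$ responds with $\mathbf R_{ui}=+1$ with probability $p_{ki}$, and with $\mathbf R_{ui}=-1$ otherwise, independently of everything else. An instance is \emph{noiseless} if all $p_{ki}\in\{0,1\}$.

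\medskip\noindent\textbf{User Variations.} User $u$ has type $\mathcal T_u(t)$ in round $t$. The type sequences are arbitrary, unknown, and fixed in advance. As in \cite{HPS}, $\sV_1$ is the largest number of changes made by one user, and $\sV_2\le\sV_1$ is the average number of changes per user.

\medskip\noindent\textbf{Learning Problem and Reward.} A recommendation is a \emph{hit} if $\pi_{u,t}\in\mathcal S_{\mathcal T_u(t)}$, and a \emph{miss} otherwise. The reward of \cite{HPS} is the expected number of hits per user. We compare it with an oracle that knows the instance. Let $\opt_u$ be the size of a maximum matching in the bipartite graph that joins round $t$ to the items of $\mathcal S_{\mathcal T_u(t)}$. Since $\sT\le\sM$, every matching extends to a valid schedule, so the oracle gets exactly $\opt_u$ hits. Define
\[
\regret(\sT)\triangleq\frac1\sN\sum_{u\in[\sN]}\big(\opt_u-\bE[\hits_u]\big).
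\]
If all likable sets have at least $\sT$ items, then $\opt_u=\sT$, which is the benchmark of \cite{HPS}.

\medskip\noindent\textbf{Forced Online Matching.} We also consider one user with full information. Sets $S_1,\dots,S_\sT\subseteq[\sM]$ are fixed in advance and revealed one at a time. After seeing $S_t$, the algorithm must consume one available item, and it scores a hit if the item is in $S_t$. Again $\opt$ is the size of a maximum matching.

The usual factor $1/2$ for greedy matching fails here. Given a deterministic algorithm, let $\sT=\sM$ and $S_1=[\sM]$, and let $S_t$ consist of the item consumed in round $t-1$. Then $\opt=\sM$, and the algorithm scores one hit.

\section{Algorithms and Theoretical Guarantees}

Our algorithm \textsc{Recommend} (Procedure~\ref{alg:rec}) estimates the current likable set of each user. It passes this estimate to that user's own copy of the matching rule \textsc{TwoEnded} (Procedure~\ref{alg:two}).

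\paragraph{Batches.} Time is cut into batches of about $\sH$ rounds. A batch opens with $\sL$ test items, common to all users, and $\sL$ survey items, drawn separately for each user. The estimates are recomputed in every batch. The random order used by \textsc{TwoEnded} is kept for the whole horizon.

\paragraph{Neighborhoods.} Two users are neighbors if their test responses correlate in nearly the same way with those of every third user. An item is declared likable for $u$ if it wins a majority vote among the neighbors of $u$ who surveyed it. No change detection is used.

\begin{algorithm}[t]
\caption{\textsc{TwoEnded}$(I)$, for a catalog $I$.}\label{alg:two}
\begin{algorithmic}[1]
\STATE Draw independent ranks $r_i\sim\mathsf{Unif}[0,1]$, for $i\in I$.
\FOR{each round, with input set $S\subseteq I$}
\STATE If $S$ contains an available item, recommend the available item of $S$ with the \emph{smallest} rank.
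\STATE Otherwise, recommend the available item with the \emph{largest} rank.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Recommend}$(\sL,\sH)$.}\label{alg:rec}
\begin{algorithmic}[1]
\STATE Set $\sB=\lfloor\sT/\sH\rfloor$, $\Lambda=\ln(\sN\sM)$ and $\eta=6\sqrt{\Lambda/\sL}$. Cut $[\sT]$ into $\sB$ batches with lengths in $[\sH,2\sH)$.
\STATE Draw $\sB\sL$ distinct items uniformly, and cut them into test lists $Q_1,\dots,Q_\sB$ of length $\sL$.
\STATE Independently for each $u$, draw $\sB\sL$ distinct non-test items uniformly, and cut them into survey lists $Q_{u,1},\dots,Q_{u,\sB}$ of length $\sL$.
\STATE Let $I_u$ be the set of items in none of the lists $Q_j,Q_{u,j}$. Start \textsc{TwoEnded}$(I_u)$ for each $u$.
\FOR{each batch $j=1,\dots,\sB$}
\STATE Recommend $Q_j$ to all users, and set $G_{vw}=\sL^{-1}\sum_{i\in Q_j}\mathbf R_{vi}\mathbf R_{wi}$.
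\STATE Set $\mathsf{neigh}(u)=\{v:|G_{uw}-G_{vw}|\le2\eta\text{ for all }w\notin\{u,v\}\}$.
\STATE Recommend $Q_{v,j}$ to each user $v$.
\STATE Set $\hat S_{u,j}=\{i\in I_u:\sum_{v\in\mathsf{neigh}(u):\,i\in Q_{v,j}}\mathbf R_{vi}>0\}$.
\STATE In the remaining rounds of the batch, serve $u$ by \textsc{TwoEnded}$(I_u)$ with input $\hat S_{u,j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Theoretical performance guarantee.} We use the first two assumptions of \cite{HPS}.
\begin{itemize}
\item[\textbf{A1}] \textbf{Margin.} $|p_{ki}-1/2|\ge\Delta>0$ for all $k$ and $i$.
\item[\textbf{A2}] \textbf{Supply.} $|\mathcal S_k|\ge\mu\sM$ for all $k$.
\end{itemize}
Different types may be arbitrarily similar, and a type may have arbitrarily few users.

\begin{rmk}
Users of one type share a preference vector, as in \cite{BCS}, whereas \cite{HPS} only asks that their vectors be correlated. Correlation alone does not allow one to approach the oracle. In Example~1 of \cite{HPS} with $\mathsf d=\sM/2$, half of each user's preferences are private coin flips. Every algorithm then has linear regret at $\sT=0.4\sM$, even without changes.
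\end{rmk}

For $0\le\mu<\rho\le1$ and an integer $\sV\ge1$, define
\begin{equation}\label{eq:psi}
\Psi(\rho,\mu)\triangleq\max_{\mu\le b\le\rho}\Big\{b\ln\frac\rho b+\frac{b^2-\mu^2}2\Big\},\qquad
\Psi_\sV(\rho,\mu)\triangleq\max_{\mu\le b\le\rho}\ b\sV\Big(1-\Big(\frac b\rho\Big)^{1/\sV}\Big),
\end{equation}
with $0\ln\infty=0$. Both are defined as $0$ when $\rho\le\mu$. The first objective is concave in $b$. Its derivative vanishes at the solution $\lambda\in[0,1]$ of $\lambda e^{1-\lambda}=\rho$. Hence
\[
\Psi(\rho,\mu)=\begin{cases}
0,&\rho\le\mu,\\
\mu\ln(\rho/\mu),&\mu\le\rho\le\mu e^{1-\mu},\\
\lambda-(\lambda^2+\mu^2)/2,&\mu e^{1-\mu}\le\rho\le1.
\end{cases}
\]
Differentiating each piece shows that $\Psi$ is nondecreasing in $\rho$, nonincreasing in $\mu$, and $1$-Lipschitz in each argument. Our main result is the following.

\begin{theorem}[Price of non-stationarity]\label{thm:main}
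Fix $\Delta\in(0,1/2]$, $\mu\in[0,1)$, $\rho\in(0,1]$, and integers $\sV\ge1$ and $\sK\ge\sV+1$. Let $\sM\to\infty$, with $\sT=\lfloor\rho\sM\rfloor$ and $\sN\ge\sM$. Let $\regret^*$ be the minimax regret over instances with at most $\sK$ types that satisfy \textbf{A1}, \textbf{A2} and $\sV_1\le\sV$. Then
\begin{equation}\label{eq:main}
\max\Big\{\Psi_\sV(\rho,\mu),\ \Psi(\rho,\mu)-\frac{10}{\sqrt\sV}\Big\}-o(1)\ \le\ \frac{\regret^*}{\sM}\ \le\ \Psi(\rho,\mu)+o(1).
\end{equation}
If $\rho<\mu e^{1-\mu}$, then $\regret^*/\sM\to\Psi_\sV(\rho,\mu)$.

Both upper bounds are attained by one polynomial-time algorithm that is not given $\sK$, $\Delta$, $\mu$ or $\sV$. The upper bound in \eqref{eq:main} remains true if $\sV_1\le\sV$ is weakened to $\sV_2=o(\sM/\ln^4\sM)$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. It rests on the next three results, which are proved in Appendices~\ref{app:match}--\ref{app:lower}. In the first two, $O(\cdot)$ hides only absolute constants.

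\begin{theorem}[Forced online matching]\label{thm:match}
Let $\sM\ge2$ and $\sT\le\sM$. Let $S_1,\dots,S_\sT\subseteq[\sM]$ be arbitrary sets, and suppose that $|S_t|\ge\mu\sM$ in all but at most $\sE$ rounds. Then \textsc{TwoEnded} satisfies
\[
\opt-\bE[\hits]\le\sM\,\Psi(\sT/\sM,\mu)+O\big(\sE+\sqrt{\sM\ln\sM}\big).
\]
\end{theorem}

\begin{theorem}[Achievability]\label{thm:cf}
Assume \textbf{A1} and \textbf{A2}, and let $4\sL\le\sH\le\sT$. Then \textsc{Recommend}$(\sL,\sH)$ satisfies $\regret(\sT)\le\sM\,\Psi(\sT/\sM,\mu)+O(\Err)$, where
\[
\Err\triangleq\frac{\sT\sL}{\sH}+\frac{\sK\sM}{\Delta^2}\sqrt{\frac\Lambda\sL}+\frac{\sK\sH\sV_2}{\Delta}+\frac{\sK\sT}{\Delta^2\sN}\Big(\sK+\frac{\sM\Lambda}{\sL}\Big)+\sqrt{\sM\ln\sM}.
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
Fix $0\le\mu<\rho\le1$, and let $\sT=\lfloor\rho\sM\rfloor$.
\begin{enumerate}
\item[(a)] Fix $\sV\ge1$. For every $\sN$ and every algorithm, there is a noiseless instance with at most $\sV+1$ types, satisfying \textbf{A2} and $\sV_1\le\sV$, on which $\regret(\sT)/\sM$ is at least the left side of \eqref{eq:main}. This holds even if the current likable sets are revealed before each round.
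\item[(b)] For every $\delta>0$ there are constants $\sK$, $\sV$, $\nu>0$ and $\gamma_1<1$ with the following property. For all large $\sM$ and $\sN$, every algorithm has regret at least $(\Psi(\rho,\mu)-\delta)\sM$ on some noiseless instance with $\sK$ types that satisfies \textbf{A2} and $\sV_1\le\sV$, in which every type always has at least $\nu\sN$ users, and in which $\langle2\mathbf p_k-\mathbf 1,2\mathbf p_{k'}-\mathbf 1\rangle\le\gamma_1\sM$ for $k\ne k'$. This holds even if all preference vectors are known in advance and the current types are revealed before each round.
\end{enumerate}
\end{theorem}

We now discuss these results. Part (a) with $\sN=1$ shows that the leading term of Theorem~\ref{thm:match} is optimal. Part (b) shows that the balance and incoherence conditions of \cite{HPS} do not lower the worst-case price. It also shows that the price comes entirely from not knowing the future, since noisy ratings and unknown types add only $o(\sM)$. Without changes, the regret of \textsc{Recommend} is $O(\Err)$ at every horizon (Lemma~\ref{lem:couple}).

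Much of the price is paid at the first change. Replacing $(b^2-\mu^2)/2$ in \eqref{eq:psi} by the larger $(b^2-\mu^2)/(2\rho)$ makes the objective increasing in $b$. Therefore $\Psi\le(\rho^2-\mu^2)/(2\rho)\le2\Psi_1$ for $\rho>\mu$. Thus one change per user already costs at least half as much as $\sM/\ln^5\sM$ changes.

\begin{example}
Let $\mu=1/2$. The transitions occur at $\rho=0.5$ and $\rho\approx0.824$. At $\rho=0.8$, the minimax regret per item is $0.1875$ with one change and about $0.209$ with two, and it tends to about $0.235$ with many. At $\rho=1$, the limit is $3/8$.
\end{example}

\begin{example}
Let $\mu=0$. Then $\lambda$ is Cayley's tree function at $\rho/e$, and $\lambda-\lambda^2/2$ is the generating function of unrooted labeled trees \cite{FS}:
\[
\Psi(\rho,0)=\sum_{n\ge1}\frac{n^{n-2}}{n!}\Big(\frac\rho e\Big)^n=\frac\rho e+\frac{\rho^2}{2e^2}+\cdots,\qquad\Psi(1,0)=\frac12.
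\]
The first term is the loss in \cite{KVV}. The remaining terms are the cost of being unable to pass.
\end{example}

\begin{rmk}
One may instead count positive responses, a criterion also raised in \cite{HPS}. For that criterion, the regret is linear at \emph{every} $\rho>0$, even when $\mu=1$. Take the instances of Theorem~\ref{thm:lower}(a) for $\mu=0$, and replace each probability $0$ by $3/4$. All items become likable. Each former miss costs $1/4$ of a positive response, so the regret is at least a quarter of the former bound.
\end{rmk}

\section{Conclusion and Outlook}

Changing preferences turn recommendation without repetition into a matching problem. We have computed the value of this problem and shown that collaborative filtering attains it. Three questions remain. For $\rho\ge\mu e^{1-\mu}$ and a fixed $\sV$, we know the value only within $O(\sV^{-1/2})$. We have not optimized $\Err$, which is the dominant term when $\sT\le\mu\sM$. Finally, we have only a lower bound for the criterion that counts positive responses.

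\begin{appendices}

\section{Proof of Theorem~\ref{thm:match}}\label{app:match}

We write $\vee$ and $\wedge$ for maximum and minimum. Throughout the appendices we use three standard bounds on the probability of a one-sided deviation $s$ from the mean.
\begin{itemize}
\item Hoeffding: $\exp(-2s^2/(nw^2))$, for a sum of $n$ independent variables, or of $n$ draws without replacement, each lying in an interval of length $w$.
\item McDiarmid: the same bound, for a function of $n$ independent variables that changes by at most $w$ when one of them changes.
\item Bernstein: $\exp(-s^2/(2\sigma^2+4s/3))$, for a sum of independent variables in $[-1,1]$ with total variance at most $\sigma^2$.
\end{itemize}

\subsection{A Deterministic Inequality}

In the next lemma, $n(y)$ and $c(y)$ should be read as the fractions of items of rank $y$ that are hit and consumed, respectively. The point $a$ is the lowest rank reached by the misses, and $d\sM$ is the number of misses of the oracle.

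\begin{lemma}[Profile Lemma]\label{lem:profile}
Let $n:[0,1]\to[\mu,1]$ be measurable, and let $a\in[0,1]$ and $d\ge0$. Put $c=n$ on $[0,a)$ and $c=1$ on $[a,1]$, and let $\rho=\int_0^1c$. Suppose that
\begin{equation}\label{eq:hall}
n(y)\ge w(y)\triangleq\int_y^1c-d\qquad\text{for all }y\in[0,1].
\end{equation}
Then $R\triangleq\int_0^1(c-n)-d$ is at most $\Psi(\rho,\mu)$. If $n$ takes at most $\sV+1$ values and $\rho\le\mu e^{1-\mu}$, then $R\le\Psi_\sV(\rho,\mu)$.
\end{lemma}

\begin{proof}
Note that $\rho\ge\mu$. Let $\beta=w(a)=1-a-d\le\rho$. Since $R\le\beta$, we may assume that $\beta>0$. On $[a,1]$ we have $w(y)=1-y-d$ and $n\ge w\vee\mu$. Substituting $v=w(y)$, and bounding the part with $v<0$ by $d$, gives
\begin{equation}\label{eq:R}
R\le\int_0^\beta(1-v\vee\mu)\,dv .
\end{equation}
On $[0,a)$ we have $w'=-n$ almost everywhere. Hence
\[
a\le\int_0^a\frac{n}{w\vee\mu}\,dy=\int_\beta^{\rho-d}\frac{dv}{v\vee\mu}.
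\]
We add $d$ to both sides and use $1/(v\vee\mu)\ge1$ to obtain
\begin{equation}\label{eq:time}
1-\beta\le\int_\beta^\rho\frac{dv}{v\vee\mu}.
\end{equation}
If $\beta\le\mu$, then \eqref{eq:time} reads $(1-\mu)\beta\le\mu\ln(\rho/\mu)$, and \eqref{eq:R} gives $R\le\mu\ln(\rho/\mu)\le\Psi$. If $\beta>\mu$, then \eqref{eq:time} reads $1-\beta\le\ln(\rho/\beta)$, and \eqref{eq:R} gives
\[
R\le\beta(1-\beta)+\frac{\beta^2-\mu^2}2\le\beta\ln\frac\rho\beta+\frac{\beta^2-\mu^2}2\le\Psi .
\]

We turn to the second claim. Here $\beta\le\mu$, since otherwise $\rho\ge\beta e^{1-\beta}>\mu e^{1-\mu}$. Let $b=b_0<\dots<b_j$ be the values of $n$, so that $j\le\sV$ and $\mu\le b\le\rho$. Then
\[
R\le(1-b)(1-a)-d=(1-b)\beta-bd .
\]
For $v\le b_j$, let $f(v)$ be the smallest $b_k$ with $b_k\ge v$. By \eqref{eq:hall}, $n\ge f(w)$ and $w(0)\le b_j\wedge\rho$. With $b_k'=b_k\wedge\rho$, the same substitution as before gives
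\[
1-\beta-d=a\le\int_\beta^{w(0)}\frac{dv}{f(v)}\le1-\frac\beta b+\sum_{k=1}^j\Big(1-\frac{b'_{k-1}}{b'_k}\Big)\le1-\frac\beta b+\sV\Big(1-\Big(\frac b\rho\Big)^{1/\sV}\Big).
\]
The last step is the AM--GM inequality for the $j$ ratios, padded with $\sV-j$ ones; their product is at least $b/\rho$. Multiplying by $b$ gives $(1-b)\beta-bd\le\Psi_\sV$.
\end{proof}

\subsection{Removing One Item}

Dropping the last round changes $\opt-\hits$ by at most one, so we assume that $\sT\le\sM-1$. The ranks are distinct almost surely. In round $t$, \textsc{TwoEnded} takes the first available item in an order that does not depend on the past: first $S_t$ by increasing rank, and then the other items by decreasing rank.

Fix an item $i$. The \emph{reduced run} uses the same ranks on the catalog $[\sM]\setminus\{i\}$. Let $y_t$ and $y_t^{-i}$ be the ranks consumed in round $t$ by the full run and by the reduced run. Let $y_t'$ be the minimum of $y_t$ and the largest rank that is available to the full run after round $t$.

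\begin{lemma}\label{lem:remove}
\begin{enumerate}
\item[(i)] After each round, the items available to the full run are those available to the reduced run, together with one extra item.
\item[(ii)] $y_t'\le y_t^{-i}$ for all $t$.
\item[(iii)] If $i\in S_t$ and $r_i<y_t^{-i}$ for some $t$, then the full run consumes $i$ by a hit.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the available sets before round $t$ are $A\cup\{x\}$ and $A$, and that the reduced run takes $i'$. The full run takes either $i'$ or $x$. In the second case $i'$ becomes the extra item. This proves (i) by induction.

Claim (ii) is clear if both runs take $i'$. Otherwise $x$ precedes $i'$. If $i'\in S_t$, this implies $r_x<r_{i'}$. If $i'\notin S_t$, then $i'$ has the largest rank in $A$, and $A$ is what remains in the full run after round $t$. In both cases $y_t'\le r_{i'}$.

For (iii), note that by (i) the item $i'$ is available to the full run up to round $t$. Since $r_{i'}>r_i$, no miss consumes $i$ before round $t$. If $i$ is still available in round $t$, then the two runs have agreed so far, and $i$ precedes $i'$. The full run therefore takes $i$, which is a hit.
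\end{proof}

Define $d=(\sT-\opt)/\sM$, and
\[
n(y)=\frac1\sM\sum_i\pr[i\text{ is consumed by a hit}\mid r_i=y],\qquad c(y)=\frac1\sM\sum_i\pr[i\text{ is consumed}\mid r_i=y].
\]
Then $0\le n\le c\le1$, $\int_0^1c=\sT/\sM$, and
\begin{equation}\label{eq:loss}
\frac{\opt-\bE[\hits]}{\sM}=\int_0^1(c-n)-d .
\end{equation}
Let $(t,i)$ be an edge of a fixed maximum matching. Since $y_t^{-i}$ is independent of $r_i$, parts (iii) and (ii) give
\[
\pr[i\text{ is consumed by a hit}\mid r_i=y]\ge\pr[y_t^{-i}>y]\ge\pr[y_t'>y].
\]
At most one round has $y_t>y\ge y_t'$, because such a round removes the last item of rank above $y$. Summing over the matching, which omits $d\sM$ rounds, we get
\begin{equation}\label{eq:hall2}
n(y)\ge\int_y^1c-d-\frac1\sM .
\end{equation}

\subsection{Locating the Misses}

Let $\gamma=\sqrt{\sM\ln\sM}$. For a fixed measurable $J\subseteq[0,1]$, let $F(J)$ be the number of items with rank in $J$ that are never consumed. By Lemma~\ref{lem:remove}(i), $F(J)$ exceeds the corresponding count in the reduced run by $0$ or $1$. Changing one rank therefore changes $F(J)$ by at most one. By McDiarmid's inequality,
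\begin{equation}\label{eq:conc}
\pr\big[|F(J)-\bE F(J)|\ge\gamma\big]\le2\sM^{-2}.
\end{equation}
Let $a$ be the smallest $y\in[0,1]$ with $\sM\int_y^1(1-c)\le\gamma$. If $a>0$, then $\bE F((a,1])=\gamma$. So with probability at least $1-2\sM^{-2}$ some item of rank above $a$ is never consumed, and in that case no miss has rank at most $a$. Hence, whether or not $a>0$,
\begin{equation}\label{eq:cut}
\int_0^a(c-n)\le2\sM^{-2},\qquad\int_a^1(1-c)\le\gamma/\sM .
\end{equation}

\subsection{Using the Supply of Likable Items}

Let $J=\{y:n(y)<\mu\}$, and let $C$ be the number of consumed items with rank in $J$. Call round $t$ \emph{ordinary} if $|S_t|\ge\mu\sM$. Let $\mathcal G$ be the event that $|C-\bE C|\le2\gamma$ and that each ordinary $S_t$ has at least $\mu\sM|J|-\gamma$ items with rank in $J$. Since $C=|\{i:r_i\in J\}|-F(J)$, Hoeffding's inequality and \eqref{eq:conc} give $\pr[\mathcal G^c]=O(1/\sM)$.

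If no outcome in $\mathcal G$ has more than $\sE$ misses, then the expected number of misses is at most $\sE+O(1)$, and the theorem holds. So assume that such outcomes exist. In any of them, consider the first miss in an ordinary round $t$. All of $S_t$ has been consumed by then, and at most $\sE$ of its items were consumed by misses. Thus at least $\mu\sM|J|-\gamma-\sE$ hits have rank in $J$. It follows that $\bE C\ge\mu\sM|J|-3\gamma-\sE$.

Every other outcome in $\mathcal G$ has at most $\sE$ misses. It therefore has at least $C-\sE\ge\mu\sM|J|-5\gamma-2\sE$ hits with rank in $J$. Taking expectations gives
\begin{equation}\label{eq:supply}
\int_J(\mu-n)=O\big((\gamma+\sE)/\sM\big).
\end{equation}

\subsection{Collecting Terms}

Let $\tilde n=n\vee\mu$. Let $\tilde c=\tilde n$ on $[0,a)$ and $\tilde c=1$ on $[a,1]$. By \eqref{eq:cut} and \eqref{eq:supply}, there is $\varepsilon=O((\gamma+\sE)/\sM)$ that bounds each of $\int|\tilde n-n|$, $\int|\tilde c-c|$ and $1/\sM$. By \eqref{eq:hall2}, the triple $(\tilde n,a,d+2\varepsilon)$ satisfies \eqref{eq:hall}. Lemma~\ref{lem:profile} and the Lipschitz property of $\Psi$ then give
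\[
\int_0^1(c-n)-d\le\Psi\Big(\int_0^1\tilde c,\ \mu\Big)+4\varepsilon\le\Psi(\sT/\sM,\mu)+5\varepsilon .
\]
Together with \eqref{eq:loss}, this proves Theorem~\ref{thm:match}.\qed

\section{Proof of Theorem~\ref{thm:cf}}\label{app:cf}

Call two types \emph{close} if $|\mathcal S_k\triangle\mathcal S_{k'}|\le\eta\sM/(2\Delta^2)$. Let $D$ be the union of $\mathcal S_k\triangle\mathcal S_{k'}$ over all close pairs. The same union is obtained from the edges of a spanning forest of the closeness graph, so $|D|\le\sK\eta\sM/(2\Delta^2)$.

A user is \emph{stable} in batch $j$ if the user's type is constant on that batch. A stable user is \emph{regular} if another stable user has the same type. Let $W_j$ be the number of unstable users, so that $\sum_jW_j\le\sN\sV_2$. At most $P_j\triangleq W_j+\sK$ users are not regular.

Let $n_0=12\sM\Lambda/(\Delta^2\sL)$. Batch $j$ is \emph{good} for $u$ if $u$ is regular and at least $n_0\vee(P_j/\Delta)$ regular users have the type of $u$. All these notions are deterministic. Let $\sE_u$ be the number of rounds in batches that are not good for $u$. Batch $j$ fails to be good for at most $2\sK P_j/\Delta+\sK n_0$ users, so
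\begin{equation}\label{eq:bad}
\frac1\sN\sum_u\sE_u\le\frac{4\sK\sH\sV_2}{\Delta}+\frac\sT\sN\Big(\frac{2\sK^2}{\Delta}+\sK n_0\Big)=O(\Err).
\end{equation}

\begin{lemma}[Estimation Lemma]\label{lem:est}
With probability $1-O(1/\sM)$, the following holds for all $u$ and all batches $j$ that are good for $u$. If $k$ is the type of $u$ in batch $j$, then $\hat S_{u,j}$ and $\mathcal S_k$ agree on $I_u\setminus D$.
\end{lemma}

\begin{proof}
Write $\mathbf x_k=2\mathbf p_k-\mathbf 1$, and fix a batch. Let $v\ne w$ be stable users of types $k$ and $k'$. Apply Hoeffding's inequality once to the choice of $Q_j$ and once to the responses. Except with probability $4e^{-\sL\eta^2/8}$,
\begin{equation}\label{eq:G1}
|G_{vw}-\langle\mathbf x_k,\mathbf x_{k'}\rangle/\sM|\le\eta .
\end{equation}
Next let $u\ne v$ be stable users of the same type, and let $w$ be any third user. Given $Q_j$ and the responses of $w$, the terms $(\mathbf R_{ui}-\mathbf R_{vi})\mathbf R_{wi}$ are independent and centered, and lie in $[-2,2]$. So, except with probability $2e^{-\sL\eta^2/2}$,
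\begin{equation}\label{eq:G2}
|G_{uw}-G_{vw}|\le2\eta .
\end{equation}
Since $\sL\eta^2=36\Lambda$, these bounds hold for all users and batches with probability $1-O(1/\sM)$. Assume that they hold in batch $j$, and that this batch is good for a user $u$ of type $k$.

By \eqref{eq:G2}, all regular users of type $k$ are neighbors of $u$. Now let $v$ be a regular neighbor of type $k'\ne k$. Apply the neighborhood test with a second stable user $w$ of type $k$, and then with a second stable user of type $k'$. By \eqref{eq:G1}, both $|\langle\mathbf x_k-\mathbf x_{k'},\mathbf x_k\rangle|$ and $|\langle\mathbf x_k-\mathbf x_{k'},\mathbf x_{k'}\rangle|$ are at most $4\eta\sM$. By \textbf{A1},
\[
16\Delta^2|\mathcal S_k\triangle\mathcal S_{k'}|\le\|\mathbf x_k-\mathbf x_{k'}\|^2\le8\eta\sM ,
\]
so $k$ and $k'$ are close. Thus all regular neighbors of $u$ agree with $u$ on which items outside $D$ are likable.

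Condition on the test lists and on the test responses of batch $j$. Fix a non-test item $i\notin D$. Each neighbor surveys $i$ in this batch with probability $q=\sL/(\sM-\sB\sL)\ge\sL/\sM$, and the votes are independent. Let $g\ge n_0\vee(P_j/\Delta)$ be the number of regular neighbors. The sum of the votes, multiplied by the sign of $x_{ki}$, has mean at least $q(2\Delta g-P_j)\ge q\Delta g$. Its variance is at most $q(g+P_j)\le3qg/2$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-q\Delta^2g/4}\le e^{-3\Lambda}$. A union bound over $u$, $i$ and $j$ completes the proof.
\end{proof}

Condition on all lists and on all test and survey responses, and assume the event of Lemma~\ref{lem:est}. Its complement contributes $O(1)$ to the regret. The conditioning fixes the inputs of \textsc{TwoEnded}, and it is independent of the ranks.

For user $u$, \textsc{TwoEnded} runs on $\sM'=\sM-2\sB\sL$ items for $\sT'=\sT-2\sB\sL$ rounds, and $\sT'/\sM'\le\sT/\sM$. In all but $\sE_u$ rounds its input has at least $\mu\sM-2\sB\sL-|D|$ items. By Theorem~\ref{thm:match} and the properties of $\Psi$, its expected loss on these inputs is at most
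\[
\sM\,\Psi(\sT/\sM,\mu)+O\big(\sB\sL+|D|+\sE_u+\sqrt{\sM\ln\sM}\big).
\]
The maximum matching for the inputs has size at least $\opt_u-4\sB\sL-|D|-\sE_u$. At most $|D|+\sE_u$ of the hits with respect to the inputs are not true hits, because each item of $D$ is recommended at most once. Averaging over $u$ and using \eqref{eq:bad} proves Theorem~\ref{thm:cf}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The hard instance consists of independent stages, each of which is a shrinking sequence of sets. Items wasted in one stage are then missed in later ones. The densities are tuned so that no way of choosing the wasted items helps.

\subsection{The Construction}

Fix a grid $\mu<v_0<\dots<v_g=\rho$ and an index $0\le m\le g$. Put $v_{-1}=0$ and $b=v_m$, and let
\[
\theta(v)=\begin{cases}1+b-v,&v\le b,\\ b/v,&v\ge b,\end{cases}\qquad\theta_h=\theta(v_h).
\]

\begin{lemma}\label{lem:instance}
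There is a random sequence $S_1,\dots,S_\sT$ with at most $(m+1)(g+1)-1$ changes and the following properties. With probability $1-o(1)$, all the sets have at least $\mu\sM$ items. The maximum matching satisfies $\bE[\opt]=\sT-o(\sM)$. Every online algorithm makes, in expectation, at least
\[
\sM\Big(\sum_{h=0}^g(v_h-v_{h-1})\,\theta_h-b\Big)-O(1)
\]
misses. The error terms depend on the grid but not on the algorithm.
\end{lemma}

\begin{proof}
For $-1\le j\le m$, let $f_j=b-v_j$. For $0\le j\le m$ and $j\le h\le g$, let
\[
\varepsilon_j=v_j-v_{j-1}=f_{j-1}-f_j,\qquad s_{j,h}=\frac{\varepsilon_j}{\theta_h-f_j}.
\]
The function $\theta$ is decreasing and satisfies $\theta_h\ge b\ge f_{j-1}$. Also $\theta_j-f_j=1$. Hence $\varepsilon_j=s_{j,j}\le s_{j,j+1}\le\dots\le s_{j,g}\le1$.

Give each item independent uniform labels $\xi_{i,0},\dots,\xi_{i,m}\in[0,1]$, and set
\[
A_{j,h}=\{i:\xi_{i,j}\le s_{j,h}\}.
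\]
Time is divided into phases $(j,h)$. The stages $j=0,\dots,m$ run in increasing order, and within stage $j$ the index $h$ runs from $g$ down to $j$. The likable set in phase $(j,h)$ is $A_{j,h}\cup A_{0,0}$. The set $A_{0,0}$ has density $v_0>\mu$, which gives the first property.

\emph{Phase lengths and the oracle.} Among the pairs $(j,h)$ with $i\in A_{j,h}$, if there are any, assign item $i$ to the one with the smallest $h$, breaking ties by the smallest $j$. Let $w_{j,h}$ be the probability of being assigned to $(j,h)$. The probability of not being assigned to any pair with second index at most $h$ is
\[
\prod_{j=0}^{h\wedge m}(1-s_{j,h})=\prod_{j=0}^{h\wedge m}\frac{\theta_h-f_{j-1}}{\theta_h-f_j}=\frac{\theta_h-b}{\theta_h-f_{h\wedge m}}=1-v_h .
\]
In the last step, the fraction is $(1-v_h)/1$ for $h\le m$, and it is $1-b/\theta_h$ for $h\ge m$. Therefore
\begin{equation}\label{eq:w}
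\sum_jw_{j,h}=v_h-v_{h-1},
\end{equation}
and the weights sum to $\rho$. Let phase $(j,h)$ last $w_{j,h}\sM+O(1)$ rounds, with deterministic lengths that sum to $\sT$. The oracle can serve each phase from the items assigned to it. By the law of large numbers, $\bE[\opt]=\sT-o(\sM)$.

\emph{Online algorithms.} Let $Z_i$ be the number of stages $j$ with $i\in A_{j,j}$. Then $\bE Z_i=\sum_j\varepsilon_j=b$. Since no item is consumed twice, the consumed items $\pi_1,\dots,\pi_\sT$ satisfy
\begin{equation}\label{eq:budget}
\sum_t\bE Z_{\pi_t}\le b\sM .
\end{equation}
Consider a round $t$ in phase $(j,h)$. Let $\mathcal F$ be generated by the randomness of the algorithm, the labels of the earlier stages, and the sets $A_{j,h'}$ for $h'\ge h$. Both $S_t$ and $\pi_t$ are $\mathcal F$-measurable. We bound $\bE[Z_i\mid\mathcal F]$ from below.
\begin{itemize}
\item For every item, the later stages contribute $\sum_{j'>j}\varepsilon_{j'}=f_j\ge\theta_h-1$.
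\item If $i\in A_{j,h}$, then stage $j$ contributes a further $\varepsilon_j/s_{j,h}=\theta_h-f_j$.
\item If $j\ge1$ and $i\in A_{0,0}$, then stage $0$ contributes a further $1\ge\theta_h-f_j$.
\end{itemize}
Thus $\bE[Z_i\mid\mathcal F]$ is at least $\theta_h$ for $i\in S_t$, and at least $\theta_h-1$ for all $i$. It follows that
\[
\pr[\text{round }t\text{ is a miss}]\ge\theta_h-\bE Z_{\pi_t}.
\]
Summing over $t$ and using \eqref{eq:w} and \eqref{eq:budget} proves the lemma.
\end{proof}

\subsection{Proof of Part (a)}

Let each set in Lemma~\ref{lem:instance} be a noiseless type, and let all users follow the same sequence. Their feedback is then a function of the sets revealed so far, so the lemma applies to each user. Discarding the realizations that violate \textbf{A2} changes the average regret by $o(\sM)$. Some remaining realization attains the average. It remains to choose the grid.

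First take $m=0$, $g=\sV$ and $v_h=b(\rho/b)^{h/\sV}$, with $\mu<b<\rho$. There are $\sV+1$ phases, and
\[
\sum_h(v_h-v_{h-1})\theta_h-b=b\sV\big(1-(b/\rho)^{1/\sV}\big).
\]
The supremum over $b$ is $\Psi_\sV$.

Next take $\mu<v_0<b<\rho$ and $g=2m$, and cut each of $[v_0,b]$ and $[b,\rho]$ into $m\ge1$ equal parts. There are at most $6m^2$ phases. The mesh is at most $1/m$, and $\theta$ is monotone with values in $[0,2]$. Hence
\begin{equation}\label{eq:riemann}
\sum_h(v_h-v_{h-1})\theta_h-b\ge v_0\theta(v_0)+\int_{v_0}^\rho\theta-b-\frac2m=b\ln\frac\rho b+\frac{b^2-v_0^2}2-\frac2m .
\end{equation}
The supremum over $v_0$ and $b$ is $\Psi-2/m$. For $\sV\ge6$, the choice $m=\lfloor\sqrt{\sV/6}\rfloor$ gives $2/m\le10/\sqrt\sV$. For $\sV<6$, we have $\Psi-10/\sqrt\sV<0$ and there is nothing to prove.\qed

\subsection{Proof of Part (b)}

By \eqref{eq:riemann} and continuity, we can choose a rational grid, ending at some $v_g\le\rho$, such that
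\[
\sum_h(v_h-v_{h-1})\theta_h-b-(\rho-v_g)\ge\Psi(\rho,\mu)-\delta/3 .
\]
Let $q$ be a common denominator of the numbers $s_{j,h}$. Give each item a fixed address $z(i)\in[q]^{m+1}$, with coordinates $z_0,\dots,z_m$, using all addresses as evenly as possible.

The types are the distinct sets of the form $\{i:z_j(i)\in X\text{ or }z_0(i)\in X_0\}$, where $0\le j\le m$, $X,X_0\subseteq[q]$ and $|X_0|\ge v_0q$. For large $\sM$, their number $\sK$ is a constant and they satisfy \textbf{A2}. Two of them differ on at least $\sM/q^2-O(1)$ items, so we may take $\gamma_1=1-q^{-2}$.

Let about $\delta\sN/3$ users be static and spread evenly over the types. This provides $\nu>0$, and the regret of these users is nonnegative. Every other user draws independent uniform permutations $\sigma_0,\dots,\sigma_m$ of $[q]$. That user follows the construction of Lemma~\ref{lem:instance} with the labels $\xi_{i,j}=\sigma_j(z_j(i))/q$, and keeps the last type after round $v_g\sM$. These final rounds reduce the regret by at most $(\rho-v_g)\sM+O(1)$.

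The number of items assigned to each phase is now $w_{j,h}\sM+O(1)$ surely. Given the revealed sets, an item of $A_{j,h}$ still lies in $A_{j,j}$ with probability $\varepsilon_j/s_{j,h}$, and the later stages are still independent. The list of types is deterministic, and the other users' permutations are independent of this user's. So the proof of Lemma~\ref{lem:instance} applies to each non-static user. For large $\sM$ and $\sN$, the average regret is at least $(\Psi(\rho,\mu)-\delta)\sM$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lower bounds follow from Theorem~\ref{thm:lower}(a); they are trivial when $\rho\le\mu$. For the upper bounds, split the users into groups of between $\sM$ and $2\sM$ users. Run \textsc{Recommend} on each group with $\sL=\lceil\ln^3\sM\rceil$ and $\sH=\lceil\ln^4\sM\rceil$. For fixed $\sK$ and $\Delta$,
\[
\Err=O\big(\sM/\ln\sM+\sV_2\ln^4\sM\big).
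\]
Both the regret and $\sV_2$ are averages over users. So Theorem~\ref{thm:cf} gives the upper bound in \eqref{eq:main} whenever $\sV_2=o(\sM/\ln^4\sM)$.

It remains to prove the upper bound $\Psi_\sV$ for $\mu<\rho<\mu e^{1-\mu}$. The \emph{ideal run} of a user is \textsc{TwoEnded}$([\sM])$ applied to the user's true likable sets in all $\sT$ rounds. A \emph{phase} is a maximal interval on which the user's type is constant. The bound follows by combining the next two lemmas.

\begin{lemma}\label{lem:couple}
The expected number of hits per user of \textsc{Recommend} is at least that of the ideal runs, minus $O((\sV_1+1)\Err)$. In particular, if $\sV_1=0$, then $\regret(\sT)=O(\Err)$.
\end{lemma}

\begin{proof}
Assume the event of Lemma~\ref{lem:est}, and fix $u$. Let the actual and ideal runs share their ranks on $I_u$, and let $D'=D\cup([\sM]\setminus I_u)$. Call a round \emph{aligned} if it is served by \textsc{TwoEnded} in a good batch and neither run takes an item of $D'$. At most $X\triangleq2\sB\sL+\sE_u+2|D'|$ rounds are not aligned.

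In an aligned round, both runs take their first available item outside $D'$, in the same order. If they take different items, then the earlier of the two was unavailable to the other run. So the symmetric difference of the available sets does not grow. In any other round it grows by at most two. Its size is therefore always at most $2X$.

Consider a phase of length $\tau$ with likable set $S$. Let $A$ and $A'$ be the sets available to the ideal and actual runs at its start. The ideal run scores $\tau\wedge|S\cap A|$ hits in this phase. If the actual run has no miss in an aligned round of the phase, it scores at least $\tau-X$. Otherwise it has consumed all of $(S\cap A')\setminus D'$ during the phase, and it scores at least $|S\cap A|-3X$. There are at most $\sV_1+1$ phases, and by \eqref{eq:bad} the average of $X$ over users is $O(\Err)$. Finally, the ideal run is optimal when there is only one phase.
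\end{proof}

\begin{lemma}
Fix $\sV\ge1$ and $\mu<\rho<\mu e^{1-\mu}$. Uniformly over sequences with at most $\sV$ changes and all sets of size at least $\mu\sM$, the ideal run satisfies $\opt-\bE[\hits]\le\sM\,\Psi_\sV(\rho,\mu)+o(\sM)$.
\end{lemma}

\begin{proof}
Let $S^j$ be the likable set of phase $j$. Let $U$ be either $[\sM]$ or one of the at most $2^{\sV+1}$ unions of these sets. By Hoeffding's inequality and a union bound over intervals with endpoints in $\sM^{-1}\mathbb Z$, the following holds with probability $1-o(1)$. For every such $U$ and every interval $J\subseteq[0,1]$,
\begin{equation}\label{eq:unif}
|\{i\in U:r_i\in J\}|=|U|\,|J|+O\big(\sqrt{\sM\ln\sM}\big).
\end{equation}
Fix distinct ranks with this property. We may assume that the run has a miss, since otherwise it is optimal.

Let $a$ be the smallest rank consumed by a miss. Let $z_j$ be the largest rank consumed in phase $j$, except that $z_j=1$ for the phase containing the first miss. Put $U(y)=\bigcup_{j:z_j\ge y}S^j$. We claim that $i$ is consumed by a hit if and only if $i\in U(r_i)$.

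A hit in phase $j$ lies in $S^j$ and has rank at most $z_j$, which gives one direction. Conversely, let $i\in S^j$ and $r_i\le z_j$. If phase $j$ contains the first miss, then all of $S^j$ was consumed by hits before that miss. Otherwise, let $i'$ be the item of rank $z_j$, which is consumed in phase $j$. If $i=i'$, this is a hit. If not, then $i$ precedes $i'$ in that round, so $i$ was consumed earlier. It was not consumed by a miss, because $i'$ was available and has a larger rank. This proves the claim.

Let $n(y)=|U(y)|/\sM$. This is a nonincreasing function with at most $\sV+1$ values, all at least $\mu$. Define $c$ from $n$ and $a$ as in Lemma~\ref{lem:profile}. Every item of rank at least $a$ is consumed, and an item of smaller rank is consumed only by a hit. By the claim and \eqref{eq:unif}, uniformly in $y$,
\[
\hits=\sM\int_0^1n+o(\sM),\qquad|\{t:y_t<y\}|=\sM\int_0^yc+o(\sM).
\]
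In particular, $\int_0^1c=\rho+o(1)$, which is less than $\mu e^{1-\mu}$ for large $\sM$.

Now consider any edge $(t,i)$ of a maximum matching, with $t$ in phase $j$. If $z_j\ge y$, then $i\in U(y)$. If $z_j<y$, then $y_t<y$. Hence
\[
\opt\le\sM\,n(y)+\sM\int_0^yc+o(\sM).
\]
This is \eqref{eq:hall} for some $d=(\sT-\opt)/\sM+o(1)$ with $d\ge0$. By the second part of Lemma~\ref{lem:profile} and the continuity of $\Psi_\sV$,
\[
\frac{\opt-\hits}{\sM}=\int_0^1(c-n)-d+o(1)\le\Psi_\sV(\rho,\mu)+o(1).
\]
The ranks that violate \eqref{eq:unif} contribute $o(\sM)$ to the expected loss.
\end{proof}

\end{appendices}
\end{document}
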